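# Summary Trees: The Exponential Cost of Exactly Replacing Deep Convolutions by Small-State Pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent pooling saves memory by replacing a stack of convolutions with a small hidden state that sweeps over an image patch. We study what it costs to make such a replacement exact. We allow any fixed tree of summaries of $S$ real numbers, combined by arbitrary compositions of smooth and continuous piecewise-linear maps, with unlimited rereading of the patch.

For $L$ bias-free $3\times3$ layers with $c$ channels and $S\ge 9c\log^2(cL)$, the required number of passes over the patch is, up to a constant factor, $2^{\Theta(L\sqrt{c/S})}$. The upper bound holds for all weights. The lower bound holds for an explicit ReLU stack for every $c\ge8$. For fixed $c$, it also holds with high probability for a randomly initialized leaky-ReLU stack. Thus, for fixed $c$, an exact replacement of these stacks that makes polynomially many passes needs $\Omega(L^2/\log^2L)$ memory, which is almost enough to store the receptive field.

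## 1 Introduction

Working memory limits which Convolutional Neural Networks (CNNs) can run on small devices. One remedy is to keep the network and change its execution order, recomputing activations instead of storing them. Another is to change the computation itself. Saha et al. [1] do the latter with RNNPool, which replaces many convolutional layers by recurrent sweeps over the rows and columns of a patch. They support this choice with a memory lower bound for execution orders that forbid recomputation.

That bound leaves open where the memory cost comes from. If it comes from the usual way of writing a CNN, then a sufficiently expressive recurrent operator might compute the same function with a small state and a modest number of sweeps. If it belongs to the function, then a cheap replacement must compute something different. Bounds on execution orders cannot distinguish these cases, because a replacement need not compute any of the original activations.

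We show that the cost belongs to the function, for exact real computation with a fixed read order and continuous, piecewise-smooth operations. Our model, the *summary tree*, includes RNNPool, nested and multi-pass RNNs, and static inference schedules with recomputation. It charges only for reading the input.

Our contributions are:

- A lower bound on the number of reads that is exponential in $L\sqrt{c/S}$, with a matching upper bound up to the constant in the exponent, for $S\ge9c\log^2(cL)$.
- A proof that this hardness is typical. For a fixed number of channels, it holds with high probability for bias-free leaky-ReLU stacks with Gaussian or centered uniform weights.
- A restriction method for trees of real maps, in which differentiating along random waves that a convolution annihilates shrinks every tree computing the network.

## 2 Related Work

**Memory-efficient inference:** Patch-based execution and layer fusion trade memory for recomputation [2, 3]. Recent work certifies optimal schedules of a given operator graph [4] and gives near-optimal in-place convolutions [5]. Our starting point is Proposition 1 of [1]. Our bounds differ from it in three ways:

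a. They allow recomputation and quantify its price.

b. They allow an unrelated architecture to replace the network.

c. They concern one output voxel, whereas the bound in [1] grows with the side length of the output map.

**Time–space trade-offs:** Superpolynomial trade-offs are classical for pebbling [6], where the computation graph is fixed. For unrestricted algorithms, Abrahamson [7] proves polynomial trade-offs for problems including a single convolution. Abelson [8] uses derivatives to bound the communication needed by smooth protocols. Communication arguments also give limits on state-space models [9]. A two-party communication bound cannot force more passes than there are inputs, since one party can send its whole input.

**Narrow networks:** Vardi, Yehudai and Shamir [10] approximate wide ReLU networks efficiently by narrow ones, packing many bits into one real number. Their exact construction has overhead exponential in the depth. Stier [11] studies the serialization of shallow and convolutional networks. To our knowledge, earlier work does not determine the trade-off for convolutional stacks when the algorithm may be changed.

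**Techniques:** Our argument follows the pattern of Subbotovskaya's shrinkage of Boolean formulas [12]. Nesterov's lexicographic derivatives [13] take the place of restrictions. Restrictions that remove ReLUs also appear in depth lower bounds [14]. Claim 3 adapts the rescaling method of Barthe [15] and Forster [16]. Its use with pairwise estimates is related to rank bounds for design matrices [17].

## 3 What is a summary tree?

### 3.1 Admissible maps

For a map $F$ between Euclidean spaces and a point $p$, define

$$\partial_pF(w)=\lim_{\tau\downarrow0}\frac{F(p+\tau w)-F(p)}{\tau}.$$

We call $F$ *admissible* if it is locally Lipschitz and every iterated derivative $\partial_{p_r}\cdots\partial_{p_1}F$ exists. These are the lexicographically smooth maps of [13]. They are closed under composition and satisfy the chain rule

$$\partial_p(F\circ G)=\partial_{G(p)}F\circ\partial_pG. \tag{1}$$

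All $C^1$ maps and all continuous piecewise-linear maps are admissible. So is anything built from sums, products, sigmoids, tanh, softmax, ReLU and max-pooling.

Every derivative $H=\partial_pF$ is *homogeneous*, meaning that $H(sw)=sH(w)$ for $s\ge0$.

### 3.2 Trees and scanners

A *summary tree of width $S$* is a rooted tree with at most two children per node.

- Each leaf makes one *read*: it outputs one fixed linear function of the input, such as a pixel value.
- Every other node outputs at most $S$ real numbers, as an admissible function of its children's outputs.

The root gives the result. The tree and its maps may depend arbitrarily on the network being replaced, but not on the image.

RNNPool with fixed initial states is a summary tree that reads each value four times. Here a row or column summary is computed separately for each of its two uses.

A *scanner with memory $S$* is the special case

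$$h_i=F_i(h_{i-1},\ell_i(x)),\qquad h_i\in\mathbb R^S,$$

where $h_0$ is fixed and $\ell_i$ is the $i$th read. Every straight-line program with admissible operations, read-only input and $S$ real registers is a scanner. All computation between consecutive reads is free.

## 4 How much memory does a convolution stack need?

An *$(L,c)$-stack* consists of $L\ge3$ convolutions with $3\times3$ kernels, stride one and no biases, each followed by an activation. The input and every layer have $c$ channels. The activation is ReLU or the leaky ReLU $\sigma(s)=\max(s,\lambda s)$, where $0<\lambda<1$.

The task is to compute exactly one output voxel whose receptive field lies inside the image. A *pass* means $c(2L+1)^2$ reads, the size of that field. We write $\log$ for the base-two logarithm. All proofs are in the appendices.

**Upper bounds:** Recursive tiling gives the following baseline.

**Proposition 1.** *Let $u=L\sqrt{c/S}$. For $S\ge9c$, every $(L,c)$-stack has a summary tree of width $S$ with at most $9cL^2\,2^{20u}$ reads. For $S\ge18cL$, it has a scanner with memory $S$ and at most $9cL^2\,2^{115u^2}$ reads.*

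**Random networks:** Our main result shows that this tree is essentially optimal for typical weights.

**Theorem 1.** *Fix $c\ge1$, $\lambda\in(0,1)$, and a probability density on $\mathbb R$ that is positive near zero. There is $\kappa>0$ with the following property. Draw the weights of a leaky-ReLU $(L,c)$-stack independently from this density. With probability at least $1-2e^{-\kappa L}$, simultaneously for all $S$, every summary tree of width $S$ for the stack makes at least*

$$\kappa L^2\cdot2^{\,\kappa L/(\sqrt S+\log L)}$$

*reads.*

**An explicit network:** The next theorem covers ordinary ReLU and identifies the dependence on $c$.

**Theorem 2.** *There is an absolute constant $\kappa>0$ such that, for all $c\ge8$ and $L\ge3$, there is an explicit ReLU $(L,c)$-stack for which every summary tree of width $S$ makes at least*

$$\kappa cL^2\cdot2^{\,\kappa L/(\sqrt{S/c}+\log(cL))}$$

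*reads.*

For $S\ge9c\log^2(cL)$, both exponents are $\Omega(u)$ and match the tree in Proposition 1. Since scanners are summary trees, the three results also give the following.

**Corollary 1.** *Fix $c$, let $L$ grow, and consider the stacks of Theorem 2, or those of Theorem 1 on the stated event.*

1. *The least memory of a scanner with a constant number of passes is $\Theta(L^2)$.*
2. *For fixed $a>0$, the least memory with $L^a$ passes is between $\Omega(L^2/\log^2L)$ and $O(L^2/\log L)$.*
3. *For fixed $0<\epsilon<2$, memory $L^{2-\epsilon}$ requires $2^{\Omega(L^{\epsilon/2})}$ passes.*

**Idea of the proof:** Take $c$ fixed. A convolution on a finite window annihilates certain oscillating arrays. Differentiating the network at such an array makes one activation layer linear and leaves all later nonlinearities intact. The resulting function ignores some input directions, and which ones it ignores depends on the signs of the array.

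Consider a part of the tree that uses $a$ linear measurements of the input. For a random wave, at least a constant times $\min(\sqrt a,\ a/\log L)$ of these measurements become useless on average. After $O(\sqrt S+\log L)$ layers, a part that started with $48S$ measurements has lost most of them. Its interface with the rest of the tree can account for at most $2S$ of the lost measurements. The total number of measurements therefore halves, and we regroup the tree and repeat.

**Scope:** The lower bounds apply even if the tree is correct only near the zero input, since applying $\partial_0$ then gives a tree that is correct everywhere.

They do require exactness. They say nothing about quantized inference or the accuracy of retrained models, and so are consistent with the experiments in [1]. The constants are not optimized, and the results should be read asymptotically.

Some regularity assumption on the operations is necessary. With discontinuous operations, one real register can encode all activation signs found so far. One pass then determines the next sign, so $c+1$ registers and polynomially many passes suffice.

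## 5 Conclusions

For $S\ge9c\log^2(cL)$, no exact summary tree improves on recursive tiling by more than a constant factor in the exponent for the stacks above. These include typical randomly initialized leaky-ReLU stacks with a fixed number of channels. A recurrent replacement with a small state and few sweeps must therefore change the function.

Two questions remain open. For scanners, our bounds place the exponent between order $u$ and order $u^2$. For random networks, we do not know whether Theorem 1 extends to ordinary ReLU or to random biases.

## Appendix A: Upper bounds by recursive tiling

**Proof of Proposition 1.** Fix an integer $1\le h\le L$. An $h\times h$ tile of one layer is determined by nine such tiles in any layer at most $h$ below it. Compute these recursively, concatenate them along a binary tree, and apply the intervening layers. The width is at most $9ch^2$, and the number of reads is at most

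$$ch^2\,9^{\lceil L/h\rceil}.$$

Take $h=\min(L,\lfloor\sqrt{S/(9c)}\rfloor)$. If $h=L$, there are at most $9cL^2$ reads. Otherwise $L/h\le6u$, and $9^6<2^{20}$ gives the first bound.

A depth-first evaluation stores at most $9ch^2\lceil L/h\rceil\le18chL$ numbers. Take $h=\min(L,\lfloor S/(18cL)\rfloor)$. Either $h=L$ or $L/h\le36u^2$, and $9^{36}<2^{115}$ gives the second bound. ∎

## Appendix B: Shrinking a tree by differentiation

Fix $S$ and put $m=48S$. We need a larger class of trees that is closed under our simplifications.

In a *relaxed tree*, each node still outputs at most $S$ numbers through an admissible map. A node with two children sees only their outputs. A node $\nu$ with at most one child also sees the whole input $x$, and computes $F_\nu(h,x)$. Here $h$ is the child's output, which is absent at a leaf. Define the subspaces

$$N_\nu=\{v:F_\nu(h,x+sv)=F_\nu(h,x)\text{ for all }h,x\text{ and }s\in\mathbb R\},\qquad A_\nu=N_\nu^\perp.$$

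The *cost* of $\nu$ is $\dim A_\nu$, and **we require it to be at most $m$**. Nodes with two children have cost zero. The cost of a tree is the sum of its node costs.

A summary tree with $T$ reads is a relaxed tree of cost at most $T$. A linear substitution for $x$ increases no cost.

Let $\operatorname{ess}(f)$ be the codimension of the space of directions along which $f$ is invariant. A tree's output is invariant along $\bigcap_\nu N_\nu$. Hence every relaxed tree for $f$ has cost at least $\operatorname{ess}(f)$.

**Claim 1.** *A relaxed tree of cost $Z>m$ can be replaced by an equivalent relaxed tree of cost at most $Z$ in which at most $6Z/m$ nodes have fewer than two children.*

**Proof.** Call a node *heavy* if its subtree has cost greater than $m$, and *light* otherwise. A *tip* is a heavy node with no heavy child. A *fork* is a node with two heavy children.

The subtrees of the tips are disjoint, so there are $r<Z/m$ tips and $r-1$ forks. The other heavy nodes form at most $2r-1$ paths.

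Make the subtree of each child of a tip into a piece. If a tip has one child, make the tip itself another piece. No tip is a leaf, because leaves cost at most $m$. This gives at most $2r$ pieces, each of cost at most $m$.

Next, group each path node with the subtree of its light child, if it has one. Each group costs at most $m$, because a node with two children has cost zero. Cut each path greedily into segments of cost at most $m$. Any two consecutive segments together cost more than $m$, so a path of cost $z$ gives at most $1+2z/m$ segments. These segments are the remaining pieces.

There are at most $4r+2Z/m\le6Z/m$ pieces. Each has at most one child outside itself. Contract each piece to a node by composing its maps. The new node is invariant along the intersection of the spaces $N_\nu$ in the piece, so it costs no more than the piece did. Every node outside the pieces has two children. ∎

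**Claim 2.** *Let $g$ be homogeneous and admissible. Let $\Pi$ be a random surjective linear map with finitely many values. Suppose that:*

- *for every value of $\Pi$, there are $r\ge1$ and points $p_1,\dots,p_r$ with $g\circ\Pi=\partial_{p_r}\cdots\partial_{p_1}f$;*
- *every fixed subspace $A$ of dimension at most $m$ satisfies*

$$\mathbb E\dim\big(A\cap(\ker\Pi)^\perp\big)\le\tfrac14\dim A. \tag{2}$$

*If $f$ has a relaxed tree of cost $Z>m$, then $g$ has one of cost at most $Z/2$.*

**Proof.** We use two facts about derivatives. First, if $F$ is homogeneous, then for every real $s$,

$$\partial_pF(w+sp)=\partial_pF(w)+sF(p). \tag{3}$$

Indeed, for small $\tau>0$,

$$F(p+\tau(w+sp))=(1+\tau s)\,F\Big(p+\frac{\tau}{1+\tau s}w\Big).$$

Second, if $F(w+sa)=F(w)+sb$ for all $w$ and $s$, then every derivative of $F$ satisfies the same identity. This is immediate from the definition.

Apply Claim 1 before sampling $\Pi$, and let $A_\nu$ refer to the regrouped tree. By (1), we can differentiate a tree at $p$ by differentiating each node at the arguments it receives on input $p$. By the second fact, this preserves all invariances of each node.

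Sample $\Pi$ and differentiate at $p_1,\dots,p_r$. The tree now computes $g\circ\Pi$, and all its maps are homogeneous. Then differentiate successively at the vectors $v_1,\dots,v_d$ of a basis of $K=\ker\Pi$. The computed function does not change, because

$$\partial_{v_i}(g\circ\Pi)=(\partial_0g)\circ\Pi=g\circ\Pi.$$

Consider a node $\nu$ with at most one child. Just before the $i$th of these differentiations, let $e_i$ be its child's output on input $v_i$, and let $o_i$ be its own output. By (3) and the second fact, its final map satisfies

$$F_\nu\Big(h+\sum_is_ie_i,\ x+\sum_is_iv_i\Big)=F_\nu(h,x)+\sum_is_io_i$$

for all real $s_1,\dots,s_d$.

The equations $\sum s_ie_i=0$ and $\sum s_io_i=0$ impose at most $2S$ linear conditions. So $\nu$ is now invariant along a subspace $K_\nu\subseteq K$ of codimension at most $2S$ in $K$. Its new cost is at most

$$\dim(A_\nu\cap K_\nu^\perp)\le\dim(A_\nu\cap K^\perp)+2S.$$

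The new cost is also at most $\dim A_\nu\le m$, so the tree remains a relaxed tree. By (2), its expected total cost is at most

$$\frac Z4+2S\cdot\frac{6Z}{m}=\frac Z2.$$

Fix an outcome that meets this bound. Substituting a right inverse of $\Pi$ gives the required tree for $g$. ∎

## Appendix C: The effect of one convolutional layer

Let $\Omega=\{0,\dots,n\}^2\times[c]$ be the set of units in a layer. Rows and columns include all channels. We use two properties of a linear map $W$ on $\mathbb R^\Omega$.

- For an integer $t\ge1$, $W$ is *$t$-free* if it is surjective and the following holds. Whenever $R\subseteq\Omega$ has at most $t$ units in every row, or at most $t$ units in every column, every assignment of values on $R$ extends to a vector in $\ker W$.
- For $C\ge1$, $W$ is *$C$-oscillating* if there is a random $Y\in\mathbb C^\Omega$, with no zero entries and $WY=0$, such that for all distinct $u,v\in\Omega$ and all $\epsilon>0$,

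$$\Pr\big[\operatorname{dist}(\arg Y_u-\arg Y_v,\ \pi\mathbb Z)\le\pi\epsilon\big]\le C\epsilon. \tag{4}$$

If $W$ is $t$-free, no coordinate vanishes identically on $\ker W$. Thus $\ker W$ contains a vector with no zero entries.

For a real vector $y$ with no zero entries, let $D_y$ be the diagonal matrix with entry $1$ where $y_u>0$ and $\lambda$ where $y_u<0$. Fix $\Lambda\ge\max(1,\ln|\Omega|)$. The *support* of a subspace is the union of the supports of its vectors.

**Claim 3.** *Let $A\subseteq\mathbb R^\Omega$ have dimension $a\ge1$. There are a subspace $A'\subseteq A$, with support $B$ of size $N\ge a/2$, and unit vectors $(g_u)_{u\in B}$ such that:*

1. *for every $R\subseteq B$, the vectors $(g_u)_{u\in R}$ have rank $\operatorname{rk}(R)$, the dimension of the projection of $A'$ onto the coordinates $R$;*
2. *for every $u\in B$, $\ \sum_{v\in B}\langle g_u,g_v\rangle^2\le4\Lambda N/a$.*

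**Proof.** Put $r=a/(2\Lambda)$. Among nonzero subspaces of $A$, choose $A'$ to maximize

$$\dim A'-r\ln|\operatorname{supp}A'|.$$

Comparison with $A$ gives $N\ge\dim A'\ge a-r\Lambda=a/2$. We first show that

$$\operatorname{rk}(R)\ge r|R|/N\qquad\text{for all }R\subseteq B. \tag{5}$$

The vectors of $A'$ that vanish on $R$ form a subspace of codimension $\operatorname{rk}(R)$ in $A'$. If this subspace is zero, then $\operatorname{rk}(R)\ge a/2\ge r$. Otherwise maximality gives

$$\operatorname{rk}(R)\ge r\ln\frac{N}{N-|R|}\ge\frac{r|R|}{N}.$$

Let $b_u$, for $u\in B$, be the nonzero rows of a matrix whose columns form a basis of $A'$. Their rank function is $\operatorname{rk}$. Edmonds' theorem [18] states that a nonnegative vector $\theta$ satisfying $\sum_{u\in R}\theta_u\le\operatorname{rk}(R)$ for all $R$ is a convex combination of indicator vectors of independent sets. By (5), it applies to the constant vector $r/N$. Extending each independent set to a basis gives a convex combination $\theta$ of indicator vectors of bases, with every $\theta_u\ge r/N$.

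For $s\in\mathbb R^B$, define

$$M(s)=\sum_ue^{s_u}b_ub_u^\top,\qquad\Phi(s)=\ln\det M(s)-\langle\theta,s\rangle.$$

By the Cauchy–Binet formula, $\det M(s)$ is a sum over bases $J$ of positive multiples of $\exp(\sum_{u\in J}s_u)$. The largest of these exponents is at least $\langle\theta,s\rangle$, so $\Phi$ is bounded below. It therefore has points of arbitrarily small gradient, obtained by minimizing $\Phi(s)+\delta\sqrt{1+|s|^2}$ for small $\delta>0$.

Put $w_u=e^{s_u/2}M(s)^{-1/2}b_u$. Then

$$\sum_uw_uw_u^\top=I,\qquad\frac{\partial\Phi}{\partial s_u}=|w_u|^2-\theta_u.$$

Choose $s$ so that $|w_u|^2\ge r/(2N)$ for all $u$, and set $g_u=w_u/|w_u|$. Property 1 holds because invertible maps and rescaling preserve rank. For property 2,

$$\sum_v\langle g_u,g_v\rangle^2\le\frac{2N}{r}\sum_v\langle g_u,w_v\rangle^2=\frac{2N}{r}=\frac{4\Lambda N}{a}.\qquad∎$$

**Claim 4.** *Let $W$ be $t$-free and $C$-oscillating. There is a random $y\in\ker W$ with no zero entries such that every subspace $A\subseteq\mathbb R^\Omega$, of dimension $a$, satisfies*

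$$\mathbb E\dim\big(A\cap(\ker WD_y)^\perp\big)\le a-\frac1{512C}\min\Big\{\frac a\Lambda,\ t\sqrt{\frac ac}\Big\}.$$

**Proof.** Take $y=\operatorname{Re}(e^{i\psi}Y)$, with $\psi$ uniform on $[0,2\pi)$ and independent of $Y$. Almost surely $y$ has no zero entries. Its distribution does not depend on $A$.

Since $\ker WD_y=D_y^{-1}\ker W$, the dimension in the claim equals $a-\operatorname{rank}H_y$, where

$$H_y(\alpha,\xi)=\langle\alpha,D_y^{-1}\xi\rangle,\qquad\alpha\in A,\quad\xi\in\ker W.$$

Assume $a\ge1$. Take $A'$, $B$, $N$ and $g_u$ from Claim 3, and put

$$\rho=\frac1{32C}\min\Big\{\frac a\Lambda,\ t\sqrt{\frac ac}\Big\},\qquad\epsilon=\frac\rho N\le\frac1{16}.$$

We must show that $\mathbb E\operatorname{rank}H_y\ge\rho/16$.

*A small change of phase.* The vector $y'=\operatorname{Re}(e^{i(\psi+\pi\epsilon)}Y)$ has the same distribution as $y$. Let $R$ be the set of units in $B$ where their signs differ.

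A unit $u\in B$ lies in $R$ exactly when $\psi+\arg Y_u$ lies in a fixed arc of length $\pi\epsilon$ modulo $\pi$. Given $Y$, this has probability $\epsilon$. Two units can both lie in $R$ only if the event in (4) occurs. Hence, for distinct $u,v\in B$,

$$\Pr[u\in R]=\epsilon,\qquad\Pr[u,v\in R]\le C\epsilon^2. \tag{6}$$

On $A'\times\ker W$, the difference $H_y-H_{y'}$ equals

$$\sum_{u\in R}\pm(\lambda^{-1}-1)\,\alpha_u\xi_u.$$

Let $d(R)$ be the dimension of the projection of $\ker W$ onto $R$. Sylvester's rank inequality gives

$$\operatorname{rank}H_y+\operatorname{rank}H_{y'}\ge d(R)-\big(|R|-\operatorname{rk}(R)\big). \tag{7}$$

*The subtracted term.* The number $|R|-\operatorname{rk}(R)$ is the nullity of the Gram matrix $\Gamma$ of $(g_u)_{u\in R}$. It is at most $\|\Gamma-I\|_F^2$. By (6) and Claim 3,

$$\mathbb E\big[|R|-\operatorname{rk}(R)\big]\le C\epsilon^2\sum_{u\ne v}\langle g_u,g_v\rangle^2\le\frac{4C\Lambda\rho^2}{a}\le\frac\rho8. \tag{8}$$

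*The term $d(R)$.* Call a row or column *crowded* if it contains more than $2\sqrt{cN}$ units of $B$. There are at most $\frac12\sqrt{N/c}$ crowded rows, and the same bound holds for columns. So at most $N/4$ units lie in both a crowded row and a crowded column. By symmetry, we may assume that the set $B'$ of units of $B$ in uncrowded rows has size at least $3N/8$.

Let $n_i$ count the units of $R\cap B'$ in row $i$. Since $W$ is $t$-free,

$$d(R)\ge\sum_i\min(n_i,t)\ge\sum_i\Big(n_i-\frac{n_i(n_i-1)}t\Big).$$

Our choice of $\rho$ and the bound $N\ge a/2$ give $2C\epsilon\sqrt{cN}/t\le\sqrt2/16<1/3$. Using (6),

$$\mathbb E\,d(R)\ge\epsilon|B'|\Big(1-\frac{2C\epsilon\sqrt{cN}}t\Big)\ge\frac\rho4. \tag{9}$$

Together, (7)–(9) give $2\,\mathbb E\operatorname{rank}H_y\ge\rho/8$. ∎

## Appendix D: Lower bounds for multi-layer networks

### D.1 A general criterion

We allow kernels supported on $\{0,\dots,k\}^2$, acting by

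$$(Wy)(x)=\sum_dW_d\,y(x+d).$$

Layer $q$ lives on the window $\{0,\dots,k(L-q)\}^2$. Write $W^{(1)},\dots,W^{(L)}$ for the layer maps of a leaky-ReLU network.

Let $f_q$ map the pre-activations of layer $q$ to the first output activation. Each $f_q$ is homogeneous, and

$$f_q=f_{q+1}\circ W^{(q+1)}\circ\sigma.$$

The network computes $f_1\circ W^{(1)}$. Let $\Lambda\ge1$ bound the natural logarithm of every layer's size.

**Proposition 2.** *Suppose that:*

- *every layer map is $t$-free;*
- *at least $G$ of $W^{(2)},\dots,W^{(\lceil L/2\rceil)}$ are $C$-oscillating;*
- *$\operatorname{ess}(f_q)\ge t^2L^2/9$ for all $q\le\lceil L/2\rceil$.*

*Then every summary tree of width $S$ for the network makes at least*

$$\frac{t^2L^2}{18}\,2^{\eta G/3}\quad\text{reads, where}\quad\eta=\frac1{512C}\min\Big\{\frac1\Lambda,\ \frac t{\sqrt{48cS}}\Big\}.$$

**Proof.** Write $W=W^{(q+1)}$. Let $y\in\ker W$ have no zero entries, and put $p=\sigma^{-1}(y)$. For small $z$, we have $\sigma(p+z)=y+D_yz$. Since $Wy=0$, homogeneity gives

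$$\partial_pf_q=f_{q+1}\circ WD_y. \tag{10}$$

Let $h=\lceil2/\eta\rceil\le3/\eta$. Starting at $W^{(2)}$, form $J=\lfloor G/h\rfloor$ consecutive batches of layer maps. Choose them so that each contains $h$ oscillating maps and the last ends by layer $\lceil L/2\rceil$.

Consider a batch leading from $f_q$ to $f_{q'}$. For each oscillating map $W^{(j)}$ in it, choose $y_j$ independently by Claim 4. For each other map, fix any $y_j\in\ker W^{(j)}$ with no zero entries. Define

$$\Pi_q=I,\qquad\Pi_j=W^{(j)}D_{y_j}\Pi_{j-1}.$$

These maps are surjective, so each $\sigma^{-1}(y_j)$ has a preimage under $\Pi_{j-1}$. Differentiating successively at these preimages turns $f_q$ into $f_{q'}\circ\Pi_{q'}$, by (1) and (10).

Fix a subspace $A$ of dimension at most $m$, and let $A_j=\{\alpha:\Pi_j^\top\alpha\in A\}$. Then

$$\dim A_j=\dim\big(A\cap(\ker\Pi_j)^\perp\big)=\dim\big(A_{j-1}\cap(\ker W^{(j)}D_{y_j})^\perp\big).$$

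These dimensions never increase, and $A_{j-1}$ is independent of $y_j$. At each oscillating map, Claim 4 therefore reduces the expected dimension by a factor of at least $1/(1-\eta)$. Since $(1-\eta)^h\le e^{-2}<1/4$, condition (2) holds for $\Pi_{q'}$.

A summary tree with $T$ reads gives a relaxed tree for $f_1$ of cost at most $T$, by substituting a right inverse of $W^{(1)}$. If $J\ge1$, then $L\ge h\ge1024\sqrt m/t$, so $t^2L^2/9>m$. By the assumption on $\operatorname{ess}$, every tree we encounter then has cost greater than $m$.

Apply Claim 2 once per batch. For every $J\ge0$, we obtain $2^{-J}T\ge t^2L^2/9$. Finally, $J\ge\eta G/3-1$. ∎

### D.2 Checking the hypotheses

Replace each activation after layer $q$ by multiplication by $1$ or $\lambda$. Every later pre-activation then becomes a linear form in the activations of layer $q$, and its coefficients are sums over paths. Say that the network has *no cancellation* if, for every $q$ and every choice of slopes, a coefficient is nonzero whenever the two units are joined by a path of nonzero weights.

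**Claim 5.** *Suppose that the network has no cancellation, and that all kernel entries at offsets in $\{0,\dots,t\}^2$ are nonzero, where $t\ge1$. Then $\operatorname{ess}(f_q)\ge t^2L^2/9$ for $q\le\lceil L/2\rceil$.*

**Proof.** Let $u$ be a unit of layer $q$ joined to the output, and write $y=\sigma(z)$ for that layer's activations. Each of the finitely many linear forms above has at least two nonzero coefficients. We can therefore choose a point with $y_u=0$ at which all other coordinates and all these forms are nonzero.

Near this point, the output is a linear function of $y$ with a nonzero coefficient on $y_u$. The gradients of $f_q$ on the two sides of $z_u=0$ thus differ by a nonzero multiple of the $u$th coordinate vector. Any direction $v$ along which $f_q$ is invariant is orthogonal to both gradients, so $v_u=0$.

At least $(t(L-q)+1)^2\ge t^2L^2/9$ units of layer $q$ are joined to the output. ∎

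**Claim 6.** *Let $\omega$ be uniform on an axis-parallel square of side $\ell$. Suppose that, for every site $x$ and channel $a$,*

$$\arg Y_{(x,a)}=\omega\cdot x+\phi_a(\omega)\pmod{2\pi}.$$

*Suppose also that the $\phi_a$ are smooth, with first partial derivatives of absolute value at most $1/4$, and that $\operatorname{dist}(\phi_a-\phi_b,\pi\mathbb Z)\ge\delta>0$ for $a\ne b$. Then (4) holds with a constant $C$ depending only on $\ell$ and $\delta$.*

**Proof.** Taking $C\ge2$, we may assume $\epsilon\le1/2$. For two channels at the same site, the probability is zero unless $\pi\epsilon\ge\delta$. It is therefore at most $\pi\epsilon/\delta$.

For two different sites, choose a coordinate $j$ in which they differ by $d\ge1$, and fix the other coordinate of $\omega$. The phase difference is monotone in $\omega_j$, with derivative between $d/2$ and $3d/2$ in absolute value. Its range meets at most $d\ell/2+2$ of the intervals $\pi\mathbb Z+[-\pi\epsilon,\pi\epsilon]$. Each has a preimage of length at most $4\pi\epsilon/d$. The probability is at most $(2\pi+8\pi/\ell)\epsilon$. ∎

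### D.3 Random weights

**Proof of Theorem 1.** Take $k=2$ and $t=1$.

*Freeness.* Almost surely the corner matrices $W_{00}$, $W_{02}$ and $W_{20}$ of every kernel are invertible. Given a nonzero array $\beta$, let $i$ be its first nonzero row. Let $j_1\le j_2$ be the first and last nonzero sites in that row. Then

$$(W^\top\beta)(i,j_1)=W_{00}^\top\beta(i,j_1)\ne0,\qquad(W^\top\beta)(i,j_2+2)=W_{02}^\top\beta(i,j_2)\ne0.$$

So $W$ is surjective, and every nonzero vector of $(\ker W)^\perp$ has two nonzero entries in some row. If $R$ has at most one unit per row, no such vector is supported in $R$. Hence $\ker W$ projects onto $\mathbb R^R$. The same argument applies to columns, so $W$ is $1$-free.

*No cancellation.* Every nonempty path sum is a nonzero polynomial in the weights, since it is positive when all weights equal one. Almost surely all these sums and all weights are nonzero. Thus Claim 5 applies.

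*Oscillation.* We find an open set of kernels that are $C$-oscillating on every window, with a single constant $C$. For $\zeta\in\mathbb C^2$, define

$$\widehat W(\zeta)=\sum_{d\in\{0,1,2\}^2}W_d\,i^{\,d_1+d_2}e^{d\cdot\zeta}.$$

The nine vectors $i^{\,d_1+d_2}(1,d_1,d_2)$ span $\mathbb C^3$ over $\mathbb R$. Indeed, those with $d_1+d_2$ even span $\mathbb R^3$, and the others span $i\mathbb R^3$. So a real kernel can realize any prescribed value and first derivatives of $\widehat W$ at zero.

Let $v\in\mathbb C^c$ have entries $v_a=e^{i\pi a/c}/\sqrt c$. Choose a real kernel $W^0$ with

$$\widehat{W^0}(\zeta)=I-vv^*+(\zeta_1+i\zeta_2)I+O(|\zeta|^2).$$

Then $\det\widehat{W^0}(\zeta)=\zeta_1+i\zeta_2+O(|\zeta|^2)$.

Write $\zeta=s+i\theta$ with $s,\theta\in\mathbb R^2$. At zero, the derivative of this determinant with respect to $s$ is an invertible real map from $\mathbb R^2$ to $\mathbb C$. The implicit function theorem gives a smooth solution $s=s(W,\theta)$ of $\det\widehat W(s+i\theta)=0$ near $(W^0,0)$, with $s(W^0,0)=0$.

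Using the adjugate matrix, set

$$v(W,\theta)=\operatorname{adj}\big(\widehat W(s+i\theta)\big)\,v.$$

This vector depends smoothly on $(W,\theta)$ and is annihilated by $\widehat W(s+i\theta)$. At $W^0$, the solutions satisfy $\zeta_1+i\zeta_2=O(|\theta|^2)$. Since $\operatorname{adj}(I-vv^*)=vv^*$, it follows that

$$v(W^0,\theta)=v+O(|\theta|^2).$$

The entries of $v$ have distinct phases modulo $\pi$. By continuity, there are a neighborhood $\mathcal U$ of $W^0$ and a square around $\theta=0$ on which the entries of $v(W,\theta)$ are nonzero and their phases satisfy the conditions of Claim 6, with a common $\delta$. The array

$$Y(x)=i^{\,x_1+x_2}\,e^{x\cdot(s+i\theta)}\,v(W,\theta)$$

satisfies $WY=0$. Apply Claim 6 with $\omega=\theta+(\pi/2,\pi/2)$. It shows that every kernel in $\mathcal U$ is $C$-oscillating, with $C$ depending only on $c$.

*Conclusion.* Positive multiples of these kernels are also $C$-oscillating. Since the density is positive near zero, a random kernel is such a multiple with some probability $\gamma>0$, independent of $L$.

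There are $\lceil L/2\rceil-1\ge L/4$ relevant layers. By the Chernoff bound, at least $\gamma L/8$ of them are $C$-oscillating, except with probability $e^{-\gamma L/32}$. This event does not depend on $S$. Proposition 2, with $\Lambda=\ln(c(2L+1)^2)$, proves the theorem. ∎

### D.4 Explicit weights

**Proof of Theorem 2.** Put $k=\lfloor\sqrt{c/2}\rfloor\ge2$ and $t=k-1$, so that $t\ge\sqrt c/5$. We first consider a *single-channel* network with $\lambda=1/2$. In every layer, let $W_d$ be the coefficient of $z_1^{d_1}z_2^{d_2}$ in

$$w(z_1,z_2)=(1+z_1+z_2)(1+z_1)^t(1+z_2)^t.$$

*Freeness.* The map $W^\top$ is multiplication by the nonzero polynomial $w$, so $W$ is surjective. The factor $(1+z_2)^t$ annihilates every array $y(i,j)=(-1)^jP_i(j)$, where the $P_i$ are arbitrary polynomials of degree less than $t$. By interpolation, such an array can take any $t$ prescribed values in each row. Columns are symmetric, so $W$ is $t$-free.

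*No cancellation.* All weights are nonnegative, and those at offsets in $\{0,\dots,t\}^2$ are positive. Thus Claim 5 applies.

*Oscillation.* Choose $\omega$ uniformly from

$$[2\pi/3,\ 5\pi/6]\times[-5\pi/6,\ -2\pi/3].$$

Zero lies inside the triangle with vertices $1$, $e^{i\omega_1}$ and $e^{i\omega_2}$. Hence there are nonzero $z_1,z_2$, with arguments $\omega_1,\omega_2$, such that $1+z_1+z_2=0$. The array $Y(x)=z_1^{x_1}z_2^{x_2}$ satisfies $WY=0$. By Claim 6, $W$ is $C$-oscillating for an absolute constant $C$.

Apply Proposition 2 with one channel, $G\ge L/4$ and $\Lambda=2\ln(kL+1)$. Since $t\ge\sqrt c/5$, this gives the claimed bound for the single-channel network.

*Conversion to an $(L,c)$-stack.* Treat each $k\times k$ block of sites as one site with $k^2$ channels. The kernel is supported on $\{0,\dots,k\}^2$, so it becomes a $2\times2$ convolution on blocks, which we pad to $3\times3$.

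Represent each pre-activation $s$ by the two channels $\operatorname{ReLU}(s)$ and $\operatorname{ReLU}(-s)$. The identity

$$\sigma(s)=\operatorname{ReLU}(s)-\tfrac12\operatorname{ReLU}(-s)$$

can be absorbed into the next convolution. This uses $2k^2\le c$ channels, and the remaining channels receive zero weights.

The result is a ReLU $(L,c)$-stack whose output voxel determines the single-channel output linearly. A summary tree for this stack therefore gives one for the single-channel network, with the same width and number of reads. ∎
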